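# Tight Sampling Guarantees for Asynchronous Langevin Dynamics under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient Langevin dynamics (SGLD) run by $M$ workers that never wait for one another, so that the server applies gradients computed at outdated points. Known guarantees for this sampler need a bound on the largest delay and deteriorate with it. We show that no such bound is needed for smooth $d$-dimensional targets that satisfy a log-Sobolev inequality.

(i) For every pattern of delays, the last iterate of the unmodified constant-step algorithm is within $\varepsilon$ of the target in KL divergence after $\tilde O(\sigma^2/\varepsilon+M\sqrt{d/\varepsilon})$ gradients, where $\sigma^2$ is the gradient variance. (ii) Both terms are necessary for this algorithm, already for a Gaussian target and synchronous mini-batches. (iii) The guarantee extends, with one additional necessary term, to federated sampling in which clients hold different data and delays depend on the clients.

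## 1 Introduction

SGLD [1] samples from a density $\pi\propto e^{-f}$ by adding Gaussian noise to stochastic gradient steps. It is a basic tool for Bayesian learning on large data sets, where gradients are computed by many workers in parallel. A synchronous implementation proceeds at the speed of its slowest worker. An asynchronous one applies each gradient on arrival, even though the iterate has moved in the meantime.

The existing analyses of asynchronous Langevin methods [2, 3, 4] assume that no delay exceeds some $\tau_{\max}$, and their error bounds grow with $\tau_{\max}$. One worker that stalls once can make them vacuous. In optimization, the number of gradients in flight is known to be the better parameter [5, 6, 7]. To our knowledge, the corresponding question for sampling has been open:

*Does SGLD sample correctly under unbounded delays, and how many gradients does it need?*

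Two features make sampling harder. First, an optimizer may return an averaged or randomly chosen iterate. We want the law of the final iterate to be close to $\pi$ in a strong sense, even if the last updates were the stalest. Second, with stepsize $h$, the injected noise moves the iterate by about $\sqrt{h\tau d}$ in $\tau$ steps. Charging each update for its own staleness therefore gives a KL error of order $Mhd$, even after averaging the delays. We show that the correct order is $(Mh)^2d$.

**Contributions.**

- For constant-step asynchronous SGLD we prove a last-iterate KL bias of $\tilde O((Mh)^2d+h\sigma^2)$, uniformly over all delay patterns. The proof needs neither convexity, bounded gradients, a Lipschitz Hessian, nor noise moments beyond the second.
- We show that the resulting complexity is tight for this algorithm in $M$, $d$, $\sigma$ and $\varepsilon$, up to logarithms. In these parameters, arbitrary asynchrony has the same worst-case gradient cost as mini-batching.
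- We prove a guarantee for heterogeneous clients whose delays may be correlated with their data.
- We show that the first result fails if the delays may depend on the iterates themselves.

The rates above treat the smoothness and log-Sobolev constants as fixed and take the initial divergence to be $\tilde O(d)$. The theorems give the full dependence.

## 2 Related Work

**Asynchronous and federated sampling.** Chen et al. [2] bound the bias and mean squared error of ergodic averages under bounded staleness and regularity assumptions on a Poisson equation. Şimşekli et al. [3] analyze a quasi-Newton variant with bounded delays. Closest to our work, Kungurtsev et al. [4] prove convergence in distribution for convex potentials, again with bounded delays. The federated Langevin methods of [12, 13] operate in synchronized rounds.

**Langevin algorithms without delays.** Under our assumptions on $\pi$ and with exact gradients, Vempala and Wibisono [8] obtain KL error $\varepsilon$ in $\tilde O(d/\varepsilon)$ steps. Mou et al. [9] prove KL error of second order in $h$ when the Hessian is Lipschitz. Das et al. [10] treat stochastic gradients under stronger conditions on the noise. Altschuler and Chewi [11] convert local discretization errors into KL bounds through an auxiliary process. For $M=1$ and $\sigma=0$ our theorem concerns the ordinary unadjusted Langevin algorithm, and we claim no priority for that case.

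**Asynchronous optimization.** Koloskova et al. [5] and Mishchenko et al. [6] give rates for SGD in terms of concurrency, and [7] obtains delay-independent constant stepsizes. We use two ingredients from [5]. One is the counting argument that each step is overlapped by at most $M$ computations. The other is the sampling of clients at the time a job is sent out.

**Probabilistic tools.** We steer a diffusion to a prescribed endpoint, as in coupling by change of measure [14, 11]. We also use the forward–backward martingale decomposition of Lyons and Zheng [15] and the sub-Gaussianity of $\nabla f$ under $\pi$ [17]. The accuracy of Riemann sums of rough functions along stationary Markov processes was studied in [16].

## 3 Setup

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$. For a random vector $Y$ we write $\mathrm{KL}(Y)=\mathrm{KL}(\mathrm{law}(Y)\,\|\,\pi)$. The Euclidean norm is $|\cdot|$.

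**Assumption 1 (smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (log-Sobolev inequality).** For some $\alpha\in(0,L]$ and all smooth densities $\mu$,
$$\mathrm{KL}(\mu\|\pi)\le \frac1{2\alpha}\,\mathbb E_\mu\Big|\nabla\log\frac\mu\pi\Big|^2 .$$

Assumption 2 covers strongly log-concave targets and their bounded perturbations.

**Assumption 3 (gradient noise).** Workers evaluate $g(x,\omega)$ on a random sample $\omega$. For all $x$, we have $\mathbb E g(x,\omega)=\nabla f(x)$ and $\mathbb E|g(x,\omega)-\nabla f(x)|^2\le\sigma^2$.

The starting point $X_0$ has a finite second moment and $K_0:=\mathrm{KL}(X_0)<\infty$. For stepsize $h$ and $M$ workers, set
$$\kappa=\frac L\alpha,\qquad \theta=LMh,\qquad \Lambda=\kappa+\log\frac1{Lh}.$$
The letters $c\le1$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 4 Homogeneous Workers

We begin with the case in which all workers have access to the same data.

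### 4.1 Algorithm

> **Algorithm 1: Asynchronous SGLD**
>
> 1. The server sends $X_0$ to some or all of the $M$ workers.
> 2. For $k=0,\dots,T-1$:
>    - A worker returns $g(X_{\rho_k},\omega_k)$, where $X_{\rho_k}$ is the point it was sent.
>    - The server draws $\xi_k\sim\mathcal N(0,I)$ and sets $X_{k+1}=X_k-h\,g(X_{\rho_k},\omega_k)+\sqrt{2h}\,\xi_k$.
>    - The server sends $X_{k+1}$ to any subset of the idle workers.

The variables $X_0,\omega_0,\xi_0,\omega_1,\xi_1,\dots$ are independent. The delay of update $k$ is $k-\rho_k$.

**Definition 1 (schedule and concurrency).** A schedule is a sequence of indices $0\le\rho_k\le k$. It has concurrency at most $M$ if
$$\#\{l:\rho_l\le k\le l\}\le M\qquad\text{for every }k .$$

This always holds with $M$ workers, because the updates being counted are held by different workers during step $k$.

**Assumption 4 (schedule).** The schedule is deterministic, or independent of $(X_0,(\omega_k),(\xi_k))$.

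**Example 2 (mini-batches).** Let $\rho_k=M\lfloor k/M\rfloor$. Then $X_0,X_M,X_{2M},\dots$ is synchronous SGLD with batch size $M$ and stepsize $Mh$.

**Example 3 (extreme stragglers).** One worker performs the first $T-M+1$ updates without delay. The other $M-1$ workers then return gradients computed at $X_0$. For $M\ge2$ the largest delay is $T-1$, while the concurrency is $M$.

### 4.2 Theoretical analysis

Let update $k$ occupy the time interval $[kh,(k+1)h)$, and put $\rho(t)=h\rho_{\lfloor t/h\rfloor}$.

**Remark 4 (overlap bound).** Define
$$w(s)=\mathrm{Leb}\{t\in[0,Th):\rho(t)<s\le t\}.$$
For $kh<s<(k+1)h$, only updates $l$ with $\rho_l\le k\le l$ contribute. Hence
$$0\le w(s)\le Mh\qquad\text{for almost every }s. \tag{1}$$

Along a smooth path $y$, the total error due to staleness is
$$\int\big[\nabla f(y(t))-\nabla f(y(\rho(t)))\big]\,dt=\int w(s)\,d\nabla f(y(s)).$$
Individual delays do not appear on the right-hand side. Our main result rests on a version of this identity for diffusions.

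**Theorem 5 (arbitrary delays).** Let Assumptions 1–4 hold, and let the concurrency be at most $M$. If
$$Lh\le1,\qquad \Lambda\theta^2\le c,\qquad T\ge \frac2{Lh}, \tag{2}$$
then Algorithm 1 satisfies
$$\mathrm{KL}(X_T)\le e^{-\alpha hT}K_0+C\Lambda\Big[(LMh)^2(d+K_0)+h\sigma^2\Big]. \tag{3}$$

**Corollary 6.** For $\varepsilon\in(0,1]$ there is a constant stepsize, not depending on the schedule, for which $\mathrm{KL}(X_T)\le\varepsilon$ after
$$T=\tilde O\left(\frac{\kappa\sigma^2}{\alpha\varepsilon}+\kappa^{3/2}M\sqrt{\frac{d+K_0}{\varepsilon}}\right)\quad\text{gradients.} \tag{4}$$

*Proof sketch.* Along the stationary Langevin diffusion, reversibility turns $\int w\,d\nabla f$ into a difference of two martingales. By (1), its variance per unit time is of order $\theta^2d$. Staleness thus accumulates like gradient noise, whose variance per unit time is $h\sigma^2$.

We construct a diffusion with an extra drift that ends exactly at $X_T$. The error collected during one block of time is inserted gradually during the next, and the blocks shrink geometrically near the end. Each block costs $O(\theta^2(d+K_0)+h\sigma^2)$ in KL divergence, and $O(\Lambda)$ blocks contribute. Appendix A has the full proof.

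### 4.3 Discussion

**Tightness.** Neither term of (4) can be reduced for this algorithm, whatever the stepsize.

**Proposition 7.** Let $\pi=\mathcal N(0,I)$ and $X_0\sim\mathcal N(\sqrt d\,e_1,I)$, so that $\kappa=1$ and $K_0=d/2$. Use the schedule of Example 2 with $T$ a multiple of $M$. For every $h>0$ and $\sigma\ge0$ there is an oracle satisfying Assumption 3 for which $\mathrm{KL}(X_T)\le\varepsilon\le d/100$ implies
$$T\ge\max\Big\{\frac{\sigma^2}{64\varepsilon},\ \frac M{40}\sqrt{\frac d\varepsilon}\Big\}.$$

The oracle in this bound makes rare large errors, so light-tailed noise may allow a smaller first term. We do not claim that the dependence on $\kappa$ is optimal.

**Comparison to synchronous sampling.** Proposition 7 is a lower bound for mini-batch SGLD, and (4) matches it for every schedule. Suppose worker $i$ needs time $\Delta_i$ per gradient and the server's time is negligible. Asynchronous execution then delivers $\sum_i1/\Delta_i$ gradients per unit time, compared with $M/\max_i\Delta_i$ for mini-batches. The bound (4) gives a linear speedup as long as $M\lesssim\sqrt\kappa\,\sigma^2/(L\sqrt{(d+K_0)\varepsilon})$.

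**Dependence on the starting point.** The bias in (3) contains a multiple of $K_0$ that does not decay. With unbounded delays this is unavoidable. Take Example 3 with $\pi=\mathcal N(0,I)$, $X_0\sim\mathcal N(x_0,I)$, exact gradients and $h<1$. Then
$$\mathbb EX_T=\big((1-h)^{T-M+1}-(M-1)h\big)x_0 ,$$
so $\mathrm{KL}(X_T)\ge\frac12|\mathbb EX_T|^2\to(M-1)^2h^2K_0$ as $T\to\infty$.

**Delays that depend on the iterates.** Assumption 4 cannot be dropped.

**Proposition 8.** Take $\pi$ and $X_0$ as in Proposition 7, with exact gradients, $M=2$, $h=1/d$ and $T=d^2$. A scheduler that sees $X_{T-1}$ can keep $\mathrm{KL}(X_T)$ bounded away from zero as $d\to\infty$, although the right-hand side of (3) is $O(\log d/d)$.

## 5 Heterogeneous Clients

Now let $f=\frac1n\sum_{i=1}^nf_i$, where only client $i$ can evaluate $\nabla f_i$. Some clients may be consistently slow, so the gradient that arrives at a given step can be biased.

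### 5.1 Algorithm

We use the client sampling rule of [5].

> **Algorithm 2: Asynchronous federated SGLD**
>
> 1. The server creates $M$ jobs at $X_0$. Every job is assigned to an independent, uniformly random client.
> 2. For $k=0,\dots,T-1$:
>    - One of the $M$ open jobs finishes and returns $\nabla f_i(X_{\rho_k})$, where $i$ is its client.
>    - The server sets $X_{k+1}=X_k-h\nabla f_i(X_{\rho_k})+\sqrt{2h}\,\xi_k$.
>    - The server creates one new job at $X_{k+1}$.

A client may hold several jobs at once.

### 5.2 Theoretical analysis

**Assumption 5 (heterogeneity).** Each $\nabla f_i$ is $L$-Lipschitz, and $|\nabla f_i(x)-\nabla f(x)|\le\zeta$ for all $x$.

**Assumption 6 (client-dependent delays).** The job that finishes at step $k$ is an arbitrary function of the client assignments made so far and of independent external randomness.

**Theorem 9 (client-dependent delays).** Under Assumptions 2, 5, 6 and condition (2), Algorithm 2 satisfies
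$$\mathrm{KL}(X_T)\le e^{-\alpha hT}K_0+C\Lambda\Big[(LMh)^2\Big(d+K_0+\frac{\zeta^2}L\Big)+h\zeta^2\log T\Big]. \tag{5}$$
For $\varepsilon\in(0,1]$, a suitable constant stepsize therefore gives $\mathrm{KL}(X_T)\le\varepsilon$ after
$$T=\tilde O\left(\frac{\kappa\zeta^2}{\alpha\varepsilon}+\kappa^{3/2}M\sqrt{\frac{d+K_0+\zeta^2/L}{\varepsilon}}\right)\quad\text{gradients.}$$

### 5.3 Discussion

**Slow clients.** As $h\to0$ the sampler targets $\pi$ itself, with no tilt toward fast clients. The server does not estimate speeds or reweight updates, and the leading term does not depend on $M$.

**The additional term.** The term $L(Mh)^2\zeta^2$ in (5) is a real cost of the correlation between delays and data.

**Proposition 10.** Let $f_\pm(x)=\frac12|x|^2\pm\zeta x_1$ be the two clients, and let $X_0\sim\pi$ and $T\ge M$. Some scheduler satisfying Assumption 6 gives $\mathrm{KL}(X_T)\ge\frac18\lfloor M/2\rfloor^2h^2\zeta^2$.

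## 6 Conclusion

The accuracy of asynchronous SGLD is controlled by the number of gradients in flight, however old they are. Under smoothness and a log-Sobolev inequality, the unmodified algorithm needs $\tilde O(\sigma^2/\varepsilon+M\sqrt{d/\varepsilon})$ gradients, and this is tight for it up to logarithms. The optimal dependence on $\kappa$ and the rate for iterate-dependent delays are not settled here.

## A Proofs

Write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Constants hidden in $\lesssim$ never depend on the constant $c$ in (2), which is chosen last.

A *controlled diffusion* is a solution of
$$dZ(t)=\big(-\nabla f(Z(t))+u(t)\big)\,dt+\sqrt2\,dB(t),$$
where $B$ is a Brownian motion for some filtration, and $u$ is adapted with $\int\|u\|^2dt<\infty$. The case $u=0$ is the Langevin diffusion. We denote its semigroup by $P_t$ and its stationary path law, on the interval under consideration, by $Q$. The law $Q$ is invariant under time reversal.

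### A.1 Standard inequalities

We use four known facts.

- **Donsker–Varadhan.** $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi$. Moreover, $\mathrm{KL}(\mu\|\nu)$ is the supremum of $\mathbb E_\mu\varphi$ over bounded $\varphi$ with $\mathbb E_\nu e^\varphi=1$.
- **Girsanov bound.** Given $Z(s)$, compare the law of a controlled diffusion on $[s,t]$ with that of the Langevin diffusion started at $Z(s)$. The expected KL divergence is at most $\frac14\int_s^t\|u\|^2$. This is the entropy bound for Brownian motion with adapted drift [18], applied to $B+\int u/\sqrt2$ and followed by data processing.
- **Hypercontractivity** [19, Theorem 5.2.3]. Under Assumption 2, $\|P_t\psi\|_{L^q(\pi)}\le\|\psi\|_{L^2(\pi)}$ for $q=1+e^{2\alpha t}$.
- **Vector Azuma inequality** [20, Theorem 3.5]. A sum $Y$ of $r$ martingale differences in $\mathbb R^d$, each of norm at most $a$, satisfies $\Pr(|Y|\ge y)\le2e^{-y^2/(2ra^2)}$.

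**Lemma 11.** If $\mathbb E_\nu e^{\langle v,Y\rangle}\le e^{s|v|^2/2}$ for all $v\in\mathbb R^d$, then $\mathbb E_\mu|Y|^2\le4s(\mathrm{KL}(\mu\|\nu)+d)$. In particular, every random vector $Y$ satisfies
$$\|\nabla f(Y)\|^2\le4L(\mathrm{KL}(Y)+d). \tag{6}$$

*Proof.* Averaging the hypothesis over $v\sim\mathcal N(0,I/(2s))$ gives $\mathbb E_\nu e^{|Y|^2/(4s)}\le2^{d/2}$. Now apply Donsker–Varadhan. For (6), smoothness gives
$$e^{\langle v,\nabla f(x)\rangle-f(x)}\le e^{L|v|^2/2-f(x-v)}.$$
Integrating over $x$ verifies the hypothesis for $\nabla f$ under $\pi$, with $s=L$. ∎

### A.2 Descent lemma

**Lemma 12 (descent).** For a controlled diffusion and $s<t$, let $G=\frac14\int_s^t\|u\|^2$. Then
$$\mathrm{KL}\big(\mathrm{law}(Z|_{[s,t]})\,\|\,Q\big)\le\mathrm{KL}(Z(s))+G,\qquad \mathrm{KL}(Z(t))\le e^{-\alpha(t-s)}\mathrm{KL}(Z(s))+2G .$$

*Proof.* The first claim is the chain rule together with the Girsanov bound.

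For the second, take a bounded $\varphi$ with $\mathbb E_\pi e^\varphi=1$. Put $\psi=P_{t-s}e^{\varphi/2}$ and $q=1+e^{2\alpha(t-s)}$. Apply Donsker–Varadhan first conditionally on $Z(s)$, and then to the law of $Z(s)$:
$$\tfrac12\mathbb E\varphi(Z(t))\le G+\mathbb E\log\psi(Z(s))\le G+\tfrac1q\mathrm{KL}(Z(s))+\log\|\psi\|_{L^q(\pi)} .$$
By hypercontractivity, the last term is at most $\log\|e^{\varphi/2}\|_{L^2(\pi)}=0$. Take the supremum over $\varphi$ and use $q\ge2e^{\alpha(t-s)}$. ∎

### A.3 Estimation of the staleness error

Fix a deterministic schedule of concurrency at most $M$, and write $Z_k=Z(kh)$. For integers $0\le a\le b\le T-1$, let $[t]$ be the point of $[ah,bh]$ nearest to $t$, and define
$$A(a,b)=\int_0^{Th}\big(\nabla f(Z([t]))-\nabla f(Z([\rho(t)]))\big)\,dt .$$
This is the part of the total staleness error that is generated during $[ah,bh]$. It includes the contribution to updates that will be applied later.

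The vector $A(a,b)$ depends only on $Z|_{[ah,bh]}$, and $A(0,b)=A(0,a)+A(a,b)$. Splitting the integral at $kh$ gives
$$A(0,k)=\sum_{l<k}a_l+U_k, \tag{7}$$
where
$$a_l=\int_{lh}^{(l+1)h}\big(\nabla f(Z(t))-\nabla f(Z_{\rho_l})\big)dt,\qquad U_k=h\sum_{l:\ \rho_l<k\le l}\big(\nabla f(Z_k)-\nabla f(Z_{\rho_l})\big).$$
The sum defining $U_k$ has at most $M$ terms.

**Lemma 13.** If $\mathrm{KL}(\mathrm{law}(Z|_{[ah,bh]})\|Q)\le H$, then
$$\|A(a,b)\|^2\le8\theta^2(H+d)(b-a)h .$$

*Proof.* By Lemma 11, it suffices to show that for all $v$,
$$\mathbb E_Qe^{\langle v,A(a,b)\rangle}\le\exp\big(\theta^2(b-a)h|v|^2\big). \tag{8}$$

Let $\varphi=\langle v,\nabla f\rangle$, which is $L|v|$-Lipschitz. Gaussian mollification approximates $\varphi$ uniformly and preserves this constant. We may therefore assume that $\varphi$ is smooth with bounded Hessian.

Let $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$. Under $Q$, Itô's formula gives, for $ah\le s\le t\le bh$,
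$$\varphi(Z(t))-\varphi(Z(s))=W(t)-W(s)+\int_s^t\mathcal L\varphi(Z(r))\,dr .$$
Here $W$ is a continuous martingale with $d\langle W\rangle\le2L^2|v|^2dt$.

Put $t^*=(a+b)h-t$. The reversed path $t\mapsto Z(t^*)$ also has law $Q$. Hence there is a martingale $\widehat W$ in the reversed filtration, with the same bound on its quadratic variation, such that
$$\varphi(Z(s))-\varphi(Z(t))=\widehat W(s^*)-\widehat W(t^*)+\int_s^t\mathcal L\varphi(Z(r))\,dr .$$
Subtracting removes the generator term:
$$\varphi(Z(t))-\varphi(Z(s))=\tfrac12\big(W(t)-W(s)\big)-\tfrac12\big(\widehat W(s^*)-\widehat W(t^*)\big).$$

Apply this to the pair of times $[\rho(t)]\le[t]$ and integrate over $t$. A point $r\in(ah,bh)$ satisfies $[\rho(t)]<r\le[t]$ exactly when $\rho(t)<r\le t$. The stochastic Fubini theorem thus gives
$$\langle v,A(a,b)\rangle=\frac12\int_{ah}^{bh}w(r)\,dW(r)-\frac12\int_{ah}^{bh}w(r^*)\,d\widehat W(r)=:\frac12I-\frac12\widehat I .$$

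The weight $w$ is deterministic. By (1), both stochastic integrals have quadratic variation at most $2\theta^2(b-a)h|v|^2$. So $\mathbb E_Qe^{I}$ and $\mathbb E_Qe^{-\widehat I}$ are each at most the right-hand side of (8), and Cauchy–Schwarz proves (8). ∎

### A.4 An auxiliary diffusion that ends at $X_T$

This construction serves both theorems. The schedule is still deterministic. Write the algorithm as
$$X_{k+1}=X_k-h\nabla f(X_{\rho_k})-h\nu_k+\sqrt2\big(B((k+1)h)-B(kh)\big).$$
We use the filtration generated by $B$, with $X_0$ and all data samples revealed at time zero. The gradient error $\nu_k$ is then square integrable and known at time $kh$. In this subsection it need not be centered.

**Blocks.** Let $b$ be the largest power of two with $Lhb\le1$. Going backward from $T$, cut the steps into blocks of sizes $1,2,4,\dots,b,b,b,\dots$, truncating the earliest block if necessary. Denote the boundaries by
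$$0=k_0<k_1<\dots<k_m=T-1<k_{m+1}=T,$$
and let $\ell_j=(k_{j+1}-k_j)h$. Since $T\ge2b$, block $1$ has $b$ steps. Put $\bar\ell_0=1/L$ and $\bar\ell_j=\ell_j$ for $j\ge1$. As $bh>1/(2L)$,
$$\ell_j\le\bar\ell_j\le1/L\quad(j\ge0),\qquad \bar\ell_{j-1}\le2\ell_j\quad(j\ge1). \tag{9}$$

**Control.** An *error account* is a rule that defines square-integrable vectors $S_0=0,S_1,\dots,S_{T-1}$. Each $S_k$ is computed from the information available at time $kh$, including $Z|_{[0,kh]}$, and we require
$$S_{T-1}=A(0,T-1)-h\sum_{k=0}^{T-1}\nu_k . \tag{10}$$

Given such a rule, set $k_{-1}=0$. For $k_j\le k<k_{j+1}$ define
$$p_k=\frac{S_{k_j}-S_{k_{j-1}}}{\ell_j},\qquad u_k=\nabla f(Z_{\rho_k})-\nabla f(X_{\rho_k})+p_k .$$
Let $Z$ be the controlled diffusion on $[0,(T-1)h]$ that starts at $X_0$, is driven by the same $B$, and has control $u_k$ during step $k$. It is well defined step by step, because $u_k$ is known at time $kh$ and $\nabla f$ is Lipschitz.

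**Residual.** Put $R_k=\sum_{l<k}(a_l-h\nu_l)$. Let $\eta$ be the smallest number such that
$$\|S_k-R_k\|^2\le\frac\eta L\quad(k\le T-1),\qquad \|S_k-S_{k_j}\|^2\le\eta\bar\ell_j\quad(j<m,\ k_j\le k\le k_{j+1}). \tag{11}$$
All these variables are square integrable by induction on $k$, so $\eta<\infty$.

Let $H$ be the largest KL divergence from $Q$ of the path of $Z$ on one of the closed blocks $0,\dots,m-1$. By data processing and (6), for $k\le T-1$,
$$\|\nabla f(Z_k)\|^2\le4L(H+d),\qquad \|U_k\|^2\le\frac{16\theta^2(H+d)}L . \tag{12}$$

**Lemma 14.** Suppose $Lh\le1$ and $T\ge2/(Lh)$. For every error account:

1. $\|X_k-Z_k\|^2\le9\eta/L$ for $k\le T-1$.
2. $H\le K_0+C\Lambda\eta$.
3. $\mathrm{KL}(X_T)\le e^{-\alpha hT}K_0+C\Lambda\eta+C(Lh)^2(d+K_0)$.

*Proof of 1.* Let $D_k=X_k-Z_k$. Subtracting the two dynamics gives $D_{k+1}-D_k=a_k-h\nu_k-hp_k$.

Take $j<m$ and $k_j\le k\le k_{j+1}$, and let $\lambda=(k-k_j)h/\ell_j\in[0,1]$. By telescoping,
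$$h\sum_{l<k}p_l=S_{k_{j-1}}+\lambda(S_{k_j}-S_{k_{j-1}}).$$
Therefore
$$D_k=(R_k-S_k)+(S_k-S_{k_j})+(1-\lambda)(S_{k_j}-S_{k_{j-1}}). \tag{13}$$
By (9) and (11), each of the three terms has norm at most $\sqrt{\eta/L}$.

*Proof of 2.* Let step $k$ belong to block $j\le m$. Part 1, (9) and (11) give $\|u_k\|\le3\sqrt{L\eta}+\sqrt{2\eta/\ell_j}$. Hence
$$\ell_j\|u_k\|^2\le(3+\sqrt2)^2\eta\le20\eta . \tag{14}$$
Lemma 12 then yields $\mathrm{KL}(Z_{k_{j+1}})\le e^{-\alpha\ell_j}\mathrm{KL}(Z_{k_j})+10\eta$ for $j<m$.

Unroll this recursion. A block with $b$ steps has $\alpha\ell_j\ge1/(2\kappa)$, so all such blocks together contribute at most $10\eta\sum_{i\ge0}e^{-i/(2\kappa)}\le10\eta(1+2\kappa)$. There are at most $1+\log_2b$ other blocks. Thus
$$\mathrm{KL}(Z_{k_j})\le e^{-\alpha hk_j}K_0+C\Lambda\eta\qquad(j\le m). \tag{15}$$
The first part of Lemma 12 and (14) give $H\le\max_j\mathrm{KL}(Z_{k_j})+5\eta$, which proves the claim.

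*Proof of 3.* By (7) and (10), $S_{T-1}=R_{T-1}+U_{T-1}-h\nu_{T-1}$, where
$$U_{T-1}=h\big(\nabla f(Z_{T-1})-\nabla f(Z_{\rho_{T-1}})\big).$$
Use (13) with $j=m-1$ and $\lambda=1$, and recall that $\ell_m=h$. This gives
$$D_{T-1}=hp_{T-1}-U_{T-1}+h\nu_{T-1}.$$
Substituting $X_{T-1}=Z_{T-1}+D_{T-1}$ into the last update, we find
$$X_T=Z_{T-1}+h\big(u_{T-1}-\nabla f(Z_{T-1})\big)+\sqrt2\big(B(Th)-B((T-1)h)\big).$$

Extend $Z$ over the last step with the constant drift $u_{T-1}-\nabla f(Z_{T-1})$. Then $Z(Th)=X_T$. On this step the control is $u(t)=u_{T-1}+\nabla f(Z(t))-\nabla f(Z_{T-1})$, so
$$\|u(t)\|\le2\|u_{T-1}\|+Lh\|\nabla f(Z_{T-1})\|+L\sqrt{2hd}.$$
By (12) and (14), $h\|u(t)\|^2\lesssim\eta+(Lh)^2(H+d)$. Apply Lemma 12 to the last step, and conclude with (15) and part 2. ∎

### A.5 Proof of Theorem 5 and Corollary 6

By Assumption 4 and convexity of the KL divergence, we may condition on the schedule. Choose the error account
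$$S_k=A(0,k)-h\sum_{l=0}^k\nu_l\qquad(1\le k\le T-1),$$
which satisfies (10). The $\nu_l$ are martingale differences with $\|\nu_l\|\le\sigma$, since $\omega_l$ is independent of $X_0$, $B$ and the earlier samples.

We bound the two quantities in (11). By (7), $S_k-R_k=U_k-h\nu_k$ for $k\ge1$. Using (12) and $Lh\le1$,
$$L\|S_k-R_k\|^2\lesssim\theta^2(H+d)+h\sigma^2 .$$
Next, $S_k-S_{k_j}$ equals $A(k_j,k)$ minus a sum of at most $2\bar\ell_j/h$ orthogonal terms $h\nu_l$. By Lemma 13,
$$\|S_k-S_{k_j}\|^2\lesssim\bar\ell_j\big(\theta^2(H+d)+h\sigma^2\big).$$

Combining these bounds with part 2 of Lemma 14,
$$\eta\le C\big(\theta^2(d+K_0)+h\sigma^2\big)+C\Lambda\theta^2\eta .$$
Choose $c$ in (2) so that $C\Lambda\theta^2\le\frac12$. Since $\eta$ is finite, we obtain $\eta\lesssim\theta^2(d+K_0)+h\sigma^2$. Part 3 of Lemma 14 now gives (3). ∎

For Corollary 6, note that $\Lambda\le\kappa(1+\log\frac1{Lh})$. There is therefore a stepsize
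$$h=\tilde\Theta\left(\min\Big\{\frac{\varepsilon}{\kappa\sigma^2},\ \frac1{LM}\sqrt{\frac{\varepsilon}{\kappa(d+K_0)}}\Big\}\right)$$
that meets the first two conditions of (2) and makes the bias in (3) at most $\varepsilon/2$. Any $T\ge\frac2{\alpha h}\log(e+2K_0/\varepsilon)$ meets the third condition and makes the remaining term at most $\varepsilon/2$. ∎

### A.6 Proof of Theorem 9

For a job $e$, let $r_e$ be the index of the iterate it reads and $i_e$ its client. Put $\delta_e=\nabla f_{i_e}-\nabla f$. This function is $2L$-Lipschitz and bounded by $\zeta$. Define
$$N_k=h\sum_{e:\ r_e\le k}\delta_e(X_{r_e})\quad(k\ge1),\qquad N_0=0 .$$

**Noise in the order of creation.** The client $i_e$ is independent of $X_0$, $B$, the scheduler's external randomness and all earlier assignments. By Assumption 6, these determine $X_{r_e}$. So the terms of $N_k$, ordered by creation, are martingale differences of norm at most $h\zeta$. Let
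$$V=\max_{j<m}\ \max_{k_j<k\le k_{j+1}}\frac{|N_k-N_{k_j}|^2}{\bar\ell_j}.$$
Each increment here has at most $2\bar\ell_j/h$ terms. For $j=0$ this follows from $(M+b)h\le2/L$. The vector Azuma inequality and a union bound give $\Pr(V\ge y)\le2Te^{-y/(4h\zeta^2)}$, and hence
$$\mathbb EV\lesssim h\zeta^2\log T . \tag{16}$$

**The error account.** Let $\mathcal G$ be generated by all client assignments and the scheduler's external randomness. It determines the schedule and is independent of $(X_0,B)$. We apply Section A.4 conditionally on $\mathcal G$, so norms, $\eta$ and $H$ are now conditional.

Let $E$ be the set of the $M-1$ jobs with $r_e\le T-1$ that are not applied in any of the $T$ steps. For $k\ge1$ put
$$\Gamma_k=h\sum_{e\in E}\delta_e(X_{\min(k,r_e)}),\qquad S_k=A(0,k)-N_k+\Gamma_k .$$
Given $\mathcal G$, these are known at time $kh$. The difference $N_{T-1}-\Gamma_{T-1}$ is $h$ times the total error of the applied gradients, so (10) holds.

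**Estimation of the residual.** By (7),
$$S_k-R_k=U_k-\Big(N_k-h\sum_{l<k}\nu_l\Big)+\Gamma_k .$$
The bracket is a sum over the $M$ jobs open at step $k$. Both it and $\Gamma_k$ have norm at most $Mh\zeta$. With (12),
$$L\|S_k-R_k\|^2\lesssim\theta^2(H+d+\zeta^2/L). \tag{17}$$

For $1\le k\le k_1$, the same bound on $\Gamma_k$ and Lemma 13 give
$$\|S_k\|^2\lesssim\bar\ell_0\big(\theta^2(H+d+\zeta^2/L)+\mathbb E[V\mid\mathcal G]\big). \tag{18}$$

Now let $1\le j<m$ and $k_j\le k\le k_{j+1}$. By (12) and part 1 of Lemma 14, every applied gradient has $\|\cdot\|$-norm at most $\zeta+3\sqrt{L\eta}+2\sqrt{L(H+d)}$. Summing the updates in the block and using $\ell_j\le1/L$,
$$\|X_k-X_{k_j}\|^2\lesssim\ell_j\,(H+d+\zeta^2/L+\eta).$$
Jobs with $r_e\le k_j$ do not contribute to $\Gamma_k-\Gamma_{k_j}$. Since each $\delta_e$ is $2L$-Lipschitz,
$$\|\Gamma_k-\Gamma_{k_j}\|\le2\theta\max_{k_j\le k'\le k}\|X_{k'}-X_{k_j}\|.$$
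Together with Lemma 13, this yields
$$\|S_k-S_{k_j}\|^2\lesssim\ell_j\big(\theta^2(H+d+\zeta^2/L+\eta)+\mathbb E[V\mid\mathcal G]\big). \tag{19}$$

**Conclusion.** Insert $H\le K_0+C\Lambda\eta$ into (17)–(19). For small enough $c$, the terms containing $\eta$ can be absorbed as before, and
$$\eta\lesssim\theta^2(d+K_0+\zeta^2/L)+\mathbb E[V\mid\mathcal G].$$
Part 3 of Lemma 14 bounds $\mathrm{KL}(\mathrm{law}(X_T\mid\mathcal G)\|\pi)$. Averaging over $\mathcal G$, and using convexity and (16), proves (5). The stepsize is chosen as in Corollary 6. ∎

### A.7 Proofs of the lower bounds

*Proof of Proposition 7.* Here $L=1$ and $\theta=Mh$. Let $g(x,\omega)=x+\omega e_1$, where $\omega=\pm\sigma/\sqrt p$ with probability $p/2$ each, and $\omega=0$ otherwise. Write
$$s=T/M,\qquad q=(1-\theta)^{2s},\qquad \Sigma=\sum_{i=0}^{s-1}(1-\theta)^{2i}.$$
Solving the linear recursion batch by batch gives $X_T=Y+Y'$ with independent summands. The first is
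$$Y\sim\mathcal N\big((1-\theta)^s\sqrt d\,e_1,\ (1+\theta^2\Sigma)I\big).$$
The second, $Y'$, is a centered function of $\omega_0,\dots,\omega_{T-1}$ with $\mathbb E|Y'|^2=\theta\Sigma h\sigma^2$, whatever the value of $p$.

The differential entropy of $Y+Y'$ exceeds that of $Y$ by at most the Shannon entropy of $Y'$, which tends to zero as $p\to0$. Choose $p$ so that this entropy is at most $\frac14\mathbb E|Y'|^2$. With $\psi(x)=x-\log(1+x)$,
$$\mathrm{KL}(X_T)\ge\mathrm{KL}(Y)+\tfrac14\mathbb E|Y'|^2=\frac{qd}2+\frac d2\psi(\theta^2\Sigma)+\frac{\theta\Sigma h\sigma^2}4 .$$

Suppose this is at most $\varepsilon\le d/100$. Then $q\le\frac12$, so $\theta<2$ and $\theta\Sigma=(1-q)/(2-\theta)\ge\frac14$. The third term gives $h\sigma^2\le16\varepsilon$. Since $\psi$ is increasing and $\psi(x)\ge x^2/3$ on $[0,\frac12]$, the second gives $\theta^2\le96\varepsilon/d<1$.

Finally, Bernoulli's inequality gives $\frac12\ge q\ge1-2s\theta$, so $T\ge1/(4h)$. The two upper bounds on $h$ yield the claim. ∎

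*Proof of Proposition 8.* One worker performs the first $T-1$ updates without delay, while the other holds the gradient at $X_0$. Let $x$ and $y$ be the first coordinates of $X_{T-1}$ and $X_0$, and put $\Phi=\sqrt d\,(1-h)x$.

At the last step, the scheduler applies the old gradient if $\sin\Phi>0$ and the fresh one otherwise. With $\xi$ an independent standard Gaussian,
$$\sqrt d\,(X_T)_1=\Phi-\mathbf 1\{\sin\Phi>0\}\frac{y-x}{\sqrt d}+\sqrt2\,\xi .$$
The variable $x$ is Gaussian, with mean tending to zero and variance in $[1,2]$. Thus $(y-x)/\sqrt d\to1$ in probability, and $\Phi$, viewed as an angle, converges in law to a uniform angle $\Phi_0$. Hence
$$\mathbb E\cos\big(\sqrt d\,(X_T)_1\big)\to e^{-1}\,\mathbb E\cos\big(\Phi_0-\mathbf 1\{\sin\Phi_0>0\}\big)=e^{-1}\sin(1)\,\mathbb E\max(\sin\Phi_0,0)>0 .$$
Under the target, the same expectation is $e^{-d/2}\to0$. Pinsker's inequality completes the proof. ∎

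*Proof of Proposition 10.* Let $s=\lfloor M/2\rfloor$. For the first $T-s$ steps, finish jobs in order of creation. Then $\mathbb EX_k=0$ for $k\le T-s$, and the clients of the $M$ jobs still open are independent of all these iterates.

Form $s$ disjoint pairs of open jobs. From each pair finish one job, choosing the client $f_-$ whenever it is available. Each chosen gradient has mean $\zeta(\frac14-\frac34)e_1$. Therefore $\mathbb EX_T=\frac12sh\zeta e_1$, and
$$\mathrm{KL}(X_T)\ge\tfrac12|\mathbb EX_T|^2=\tfrac18s^2h^2\zeta^2 . \qquad ∎$$
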